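# Sharp Lower Bounds in the Number of Constraints for a Class of Feasible Primal-dual Interior Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lv and Jian proved global and superlinear convergence of a QP-free interior point method whose iteration consists of two or three linear systems sharing one matrix. We show that this convergence is not uniform in the number $m$ of inequality constraints. On an explicit convex problem whose conditioning is independent of $m$, the method needs $\Omega(\varepsilon m)$ iterations to halve the optimality gap from a point at distance about $\varepsilon$ from the solution, for $C_0m^{-1/2}\le\varepsilon\le\varepsilon_0$. This holds for all fixed parameters and all Hessian estimates that obey the method's standing bounds uniformly in $m$. It extends to every variant whose barrier vectors are spread evenly over the constraints. If the barrier vectors are chosen freely, even at random, then $\Omega(\sqrt m)$ trial points are still needed on a second family of uniformly conditioned convex problems, provided that the arc search learns nothing from a rejected point except its rejection. Two variants attain the bounds $O(m)$ and $O(\sqrt m)$ on the whole problem class, so both exponents are sharp.

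**AMS subject classifications:** 65K05, 90C30, 90C51, 90C60

**Key words:** QP-free method, primal-dual, feasible descent, barrier vector, lower complexity bound.

## 1. Introduction

This paper concerns the cost of solving

$$
\text{(P)}\qquad \min\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le 0,\quad i\in I=\{1,\dots,m\},
$$

by methods that keep every iterate strictly feasible and never increase $f_0$.

Panier et al. [9] showed that such a method can converge rapidly without solving quadratic programs. It bends a Newton-type direction into the feasible set, adds a second order correction, and searches along an arc. A related deflection is used by Herskovits [5]. Bakhtiari and Tits [2] gave each constraint its own barrier parameter in order to avoid stationary points with negative multipliers. Jian et al. [6] introduced a working set and obtained all directions from systems of linear equations (SLEs) with one matrix. Li, Lv and Jian [7] added equality constraints and weakened the condition on the Hessian estimate. They proved global and one-step superlinear convergence of the resulting method, which we call Algorithm LLJ.

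These theorems do not say when fast convergence begins. In Table 1 of [7], the final working sets have sizes $6,20,43,64,73,398$, and the iteration counts are $15,26,36,48,57,207$. This nearly linear growth raises the question whether a better analysis, or better right-hand sides for the SLEs, could make the iteration count independent of $m$ on well-conditioned problems.

The closest earlier results do not answer this question. The example of Wächter and Biegler [14] shows failure of interior methods near infeasible points with dependent gradients. For linear programming, Todd and Ye [11] proved a lower bound with exponent $1/3$ for long-step primal-dual methods, and Deza et al. [4] slowed path-following methods by adding many simple constraints. We borrow the latter device. The rate estimates for the feasible methods in [1, 3, 10] deteriorate with the size of the multiplier vector, but they are upper bounds. Zhang and Lan [15] showed that the smoothness of the Lagrangian governs the oracle complexity when infeasible points may be evaluated. Upper bounds for methods confined to feasible points are given in [12]. The lower bound in [13] concerns a membership oracle, which supplies no derivatives. We know of no published lower bound in terms of $m$ for feasible QP-free methods.

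We embed Algorithm LLJ in a scheme whose right-hand sides and step lengths are left open. We study it on convex problems whose curvature, constraint conditioning and multipliers are controlled independently of $m$. With the bounds on the Hessian estimates and weights fixed, the results are as follows:

- if the barrier vectors are balanced among the constraints, as in Algorithm LLJ, then halving the gap can take $\Omega(m)$ iterations, even from a point close to the solution;
- with arbitrary barrier vectors it can take $\Omega(\sqrt m)$ trial points, if the conditioning constant is sufficiently large and rejected points of the arc search reveal nothing else;
- a balanced rule halves the gap in $O(m)$ iterations, and an unbalanced rule does so in $O(\sqrt m)$ iterations, each with two SLEs and one trial point per iteration.

Section 2 defines the scheme and the problem class. Sections 3 and 4 prove the lower bounds, Section 5 proves the upper bounds, and Section 6 discusses their scope.

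## 2. The algorithm

We use the notation

$$
g_i=\nabla f_i(x),\qquad A=(g_i,\ i\in I),\qquad s=s(x)=-(f_i(x),\ i\in I),\qquad r(x)=\min_{\lambda\in R^m}\|g_0+A\lambda\|,
$$

$$
R_i(v)=f_i(x+v)-f_i(x)-g_i^{\mathrm T}v,\qquad R(v)=(R_i(v),\ i\in I).
$$

The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the vector of ones, and $v^\pm=\max\{\pm v,0\}$. Given a strictly feasible $x^0$ and a solution $x^*$, put

$$
f^*=f_0(x^*),\qquad \Delta=f_0(x^0)-f^*,\qquad \mathcal X=\{x:\ s(x)\ge0,\ f_0(x)\le f_0(x^0)\}.
$$

A feasible point $x$ *halves the gap* if $f_0(x)-f^*\le\Delta/2$. For $\kappa\ge1$, the problem with its starting point is *$\kappa$-regular* if the following conditions hold.

**(R1)** The functions $f_0,\dots,f_m$ are convex and twice continuously differentiable, and $\Delta\le\kappa$.

**(R2)** Within distance $1/\kappa$ of $\mathcal X$, one has $\|\sum_{i=0}^m\nabla^2f_i\|\le\kappa$. On $\mathcal X$, the matrix $A$ has rank $m$ and its singular values lie in $[1/\kappa,\kappa]$.

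**(R3)** The multipliers at $x^*$ satisfy $1/\kappa\le\lambda_i^*\le\kappa$ for all $i\in I$, and $\|x-x^*\|^2\le\kappa(f_0(x)-f^*)$ on $\mathcal X$.

Apart from convexity, these are quantitative forms of the boundedness, linear independence, strict complementarity and second order assumptions of [7], with all constraints active.

**Algorithm 2.1.**

*Parameters:* $a,b>0$ and $0<z_{\min}\le z_{\max}$. *Data:* a strictly feasible $x^0$. One iteration from $x$ is as follows.

**Step 1.** *Form the matrix.* Choose a working set $J\supseteq\{i: s_i\le\min\{1,r(x)\}\}$, weights $z_i\in[z_{\min},z_{\max}]$, and a symmetric matrix $H$ such that

$$
\|H\|\le b,\qquad W=H+\sum_{i\in J}\frac{z_i}{s_i}g_ig_i^{\mathrm T}\succeq a\,\mathrm{Id}. \tag{2.1}
$$

With $Z=\mathrm{diag}(z_J)$ and $S=\mathrm{diag}(s_J)$, put

$$
M=\begin{pmatrix}H&A_J\\ ZA_J^{\mathrm T}&-S\end{pmatrix}.
$$

**Step 2.** *Compute the direction.* Solve

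$$
M\binom{\bar d}{\bar\lambda}=\binom{-g_0}{0},\qquad M\binom{d}{\lambda}=\binom{-g_0}{-Z\rho}, \tag{2.2}
$$

where the barrier vector $\rho\ge0$ is chosen so that $g_0^{\mathrm T}d<0$.

**Step 3.** *Compute the correction.* Either set $\tilde d=0$, or choose a second barrier vector $\tilde\rho$ and solve

$$
M\binom{\tilde d}{\tilde\lambda}=\binom{0}{-Z(f_J(x+d)+\tilde\rho)}. \tag{2.3}
$$

A correction with $\|\tilde d\|>\|d\|$ is replaced by zero.

**Step 4.** *Search the arc.* Choose $t\in(0,1]$ such that the next iterate $x'=x+td+t^2\tilde d$ is strictly feasible and $f_0(x')\le f_0(x)$.

The matrix $M$ is nonsingular because its Schur complement is $W$.

**Definition 2.1.** A vector $v\in R^J$ is *$\omega$-balanced* if $0\le v_i\le\omega\|v\|_1/|J|$ for all $i$. A run is *$\omega$-balanced* if $\rho$, and $\tilde\rho$ when it is used, are $\omega$-balanced at every iteration in which all components of $\bar\lambda$ and $\lambda$ lie in $[\frac12,2]$.

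**Lemma 2.1.** *A run of Algorithm LLJ on (P) from a strictly feasible point, with Hessian estimates satisfying its assumption (A2)(iii), is an $\omega$-balanced run of Algorithm 2.1 with $\omega=4z_{\max}/z_{\min}$.*

*Proof.* Assumption (A2)(iii) of [7] is (2.1), and the weights there are clipped to $[z_{\min},z_{\max}]$. The working set is $\{i:s_i\le\|\Phi\|^\zeta\}$, where $0<\zeta<1$ and $\Phi$ contains a gradient of the Lagrangian as a block. Hence $\|\Phi\|^\zeta\ge\min\{1,r(x)\}$.

Formulas (2.6b) and (2.10b) of [7] correspond to

$$
\rho_i=-(1-\beta_k)\frac{\phi_i^k}{z_i}+\beta_k(\|\bar d\|^\nu+|\psi_k|^\nu),\qquad
\tilde\rho_i=\frac{\delta_k}{z_i}+\beta_k|\psi_k|^\nu\frac{z_i}{\lambda_i},
$$

with the last term omitted if $\lambda_i=0$. Here $\beta_k\in[0,1]$, $\delta_k\ge0$ and $\psi_k$ are scalars. The number $\phi_i^k$ is nonpositive and vanishes when $\bar\lambda_i\ge0$. Thus $\rho\ge0$. At the iterations named in Definition 2.1, $\rho$ is a constant vector, and the components of $\tilde\rho$ are nonnegative and differ by a factor of at most $\omega$.

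Finally, $g_0^{\mathrm T}d<0$ at non-KKT points [7, Lemma 2.3], and the acceptance tests of [7] imply the conditions of Step 4. □

We record two identities that also underlie [7, Lemma 2.2]. The second block rows of (2.2) give $A_J^{\mathrm T}\bar d=Z^{-1}S\bar\lambda$ and $A_J^{\mathrm T}d=Z^{-1}S\lambda-\rho$. The first block rows and the symmetry of $H$ then yield

$$
g_0^{\mathrm T}\bar d=-\bar d^{\mathrm T}H\bar d-\bar\lambda^{\mathrm T}Z^{-1}S\bar\lambda,\qquad g_0^{\mathrm T}d=g_0^{\mathrm T}\bar d+\bar\lambda^{\mathrm T}\rho. \tag{2.4}
$$

Both of our examples have variables $x=(u,y)\in R\times R^m$. We write the components of a vector $v$ in this space as $v_u,v_1,\dots,v_m$. Let $\mathbf e=(1,0,\dots,0)^{\mathrm T}$, and let $A_0$ be the gradient matrix of the functions $-y_i$.

Until the end of Section 4, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $a,b,z_{\min},z_{\max}$ and, in Section 3, on $\omega$. The number $\varepsilon>0$ is sufficiently small in terms of these parameters.

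**Lemma 2.2.** *Suppose that an iterate satisfies*

$$
\|A-A_0\|\le\varepsilon,\qquad \|s\|_1\le4\varepsilon^2,\qquad \|g_0+A\mathbf 1+\varepsilon\mathbf e\|\le\varepsilon/4. \tag{2.5}
$$

*Then, whether or not the run is balanced:*

(i) *$J=I$ and $\|M^{-1}\|\le C$;*

(ii) *$\|\bar\lambda-\mathbf 1\|+\|\lambda-\mathbf 1\|\le C\varepsilon$ and $\|\rho\|_1+\|A^{\mathrm T}d\|\le C\varepsilon^2$;*

(iii) *$c\varepsilon\le d_u\le\|d\|\le C\varepsilon$.*

*Proof.* (i) The last $m$ rows of $A$ are within $\varepsilon$ of $-\mathrm{Id}$. Hence the null space of $A^{\mathrm T}$ is spanned by a vector $\tau=\mathbf e+O(\varepsilon)$ with $\tau_u=1$, and for all $v$ and $\mu$,

$$
\|v-v_u\tau\|\le2\|A^{\mathrm T}v\|,\qquad \|\mu\|\le2\|A\mu\|. \tag{2.6}
$$

Moreover, $g_0^{\mathrm T}\tau=(g_0+A\mathbf 1)^{\mathrm T}\tau\le-\varepsilon/2$. Thus $r(x)\ge\varepsilon/3>\|s\|_1$, and $J=I$.

By (2.1), $\tau^{\mathrm T}H\tau=\tau^{\mathrm T}W\tau\ge a$. Consider the system $Hv+A\mu=p$, $ZA^{\mathrm T}v=p'$ with $\|(p,p')\|\le1$. The second equation and (2.6) bound $v-v_u\tau$. Multiplying the first equation by $\tau^{\mathrm T}$ then bounds $v_u$, and (2.6) bounds $\mu$. So $M$ with $S$ replaced by zero has an inverse of norm $O(1)$. Since $\|S\|\le4\varepsilon^2$, the same holds for $M$.

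(ii) The matrix $M$ maps $(\bar d,\bar\lambda-\mathbf 1)$ to $(-g_0-A\mathbf 1,s)$, so $(\bar d,\bar\lambda-\mathbf 1)=O(\varepsilon)$. By (2.4) and descent,

$$
\tfrac12\|\rho\|_1\le\bar\lambda^{\mathrm T}\rho<-g_0^{\mathrm T}\bar d=O(\varepsilon^2).
$$

It follows that $(d,\lambda)=(\bar d,\bar\lambda)+O(\varepsilon^2)$ and $A^{\mathrm T}d=Z^{-1}S\lambda-\rho=O(\varepsilon^2)$.

(iii) The upper bound has just been proved. Since $d=d_u\tau+O(\varepsilon^2)$ and $\tau^{\mathrm T}Hd=-g_0^{\mathrm T}\tau\ge\varepsilon/2$, the lower bound follows from $0<\tau^{\mathrm T}H\tau\le2b$. □

## 3. A linear lower bound for balanced barrier vectors

Let $h(u)=e^{-u}-1+u$, and consider

$$
\begin{array}{ll}
\min & f_0=-\varepsilon u+\sum_{i=1}^m y_i\\[2pt]
\text{s.t.}& f_1=h(u)-y_1\le0,\qquad f_2=\tfrac12y_1^2-y_2\le0,\\[2pt]
& f_i=-y_i\le0,\quad i=3,\dots,m,
\end{array}\tag{3.1}
$$

started at $u^0=0$, $y^0=(\varepsilon^3/m)\mathbf 1$. This is a problem in three variables together with $m-2$ unrelated bounds. The second constraint will rule out long steps. The first will lose slack at every short step, and balanced vectors can replace that slack only by also moving away from the bounds.

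**Lemma 3.1.** *Problem (3.1) is $3$-regular, and $\|x^0-x^*\|=\varepsilon+O(\varepsilon^2)$. On $\mathcal X$, one has $u\le3\varepsilon$ and $\|s\|_1\le4\varepsilon^2$. A point of $\mathcal X$ with $0\le u\le\varepsilon/5$ satisfies (2.5), and it halves neither the gap nor the distance to $x^*$.*

*Proof.* On $\mathcal X$, we have $0\le s\le y$ and $h(u)\le\sum y_i\le\varepsilon^3+\varepsilon u$. Hence $-\varepsilon^2\le u\le3\varepsilon$, $\|y\|_1\le4\varepsilon^2$ and $\|A-A_0\|=O(\varepsilon)$. The sum of the Hessians is $\mathrm{diag}(e^{-u},1,0,\dots,0)$. This proves (R1) and (R2).

The KKT conditions give $\lambda_i^*=1$ for $i\ge2$, $\lambda_1^*=1+y_1^*$, and $\lambda_1^*h'(u^*)=\varepsilon$. Thus $u^*=\varepsilon+O(\varepsilon^2)$ and $f^*=-\varepsilon^2/2+O(\varepsilon^3)$. Expanding the Lagrangian with multiplier $\lambda^*$ about $x^*$ gives

$$
f_0(x)-f^*\ge(\tfrac12-O(\varepsilon))(u-u^*)^2+\|s\|_1.
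$$

On the other hand, integrating $A^{\mathrm T}$ from $x^*$ to $x$ gives $s=y-y^*+O(\varepsilon\|x-x^*\|)$, and therefore

$$
(1-O(\varepsilon^2))\|x-x^*\|^2\le(u-u^*)^2+8\varepsilon^2\|s\|_1. \tag{3.2}
$$

These two estimates prove (R3).

If $0\le u\le\varepsilon/5$, then $0\le h'(u)\le\varepsilon/5$ and $g_0+A\mathbf 1+\varepsilon\mathbf e=(h'(u),y_1,0,\dots,0)$, which gives (2.5). Also $f_0(x)\ge-\varepsilon^2/5$ and $u^*-u\ge4\varepsilon/5-O(\varepsilon^2)$. This proves the last assertion. □

**Theorem 3.1.** *There are $c,C_0,\varepsilon_0>0$, depending only on $a,b,z_{\min},z_{\max},\omega$, with the following property. If $C_0m^{-1/2}\le\varepsilon\le\varepsilon_0$, then every $\omega$-balanced run of Algorithm 2.1 on (3.1) needs at least $c\varepsilon m$ iterations to halve the gap or the distance to $x^*$.*

*Proof.* Put $\eta=(\varepsilon^2m)^{-1/4}\le C_0^{-1/2}$. We will first fix a threshold $\bar t$, and then take $\varepsilon_0$ small and $C_0$ large. In Steps A and B we consider one iteration from a point with $0\le u\le\varepsilon/5$. Lemma 2.2 applies there, so the barrier vectors are balanced.

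**Step A.** *The change in the slacks.* Let $\iota=1$ if the solution of (2.3) is used. Otherwise let $\iota=0$, and let $\tilde d,\tilde\lambda,\tilde\rho$ be zero. From $A\tilde\lambda=-H\tilde d$ and $\|\tilde d\|\le\|d\|$, we get $\tilde\lambda=O(\varepsilon)$. We have

$$
\begin{aligned}
-A^{\mathrm T}d&=\rho-Z^{-1}S\lambda,\qquad f_I(x+d)=-s+A^{\mathrm T}d+R(d),\\
-A^{\mathrm T}\tilde d&=\iota\,\big(f_I(x+d)+\tilde\rho-Z^{-1}S\tilde\lambda\big).
\end{aligned}\tag{3.3}
$$

Substituting these into $s'=s-tA^{\mathrm T}d-t^2A^{\mathrm T}\tilde d-R(td+t^2\tilde d)$ gives

$$
s_i'=(1+O(t))s_i+\pi_i-D_i, \tag{3.4}
$$

where

$$
\pi=(t-\iota t^2)\rho+\iota t^2\tilde\rho,\qquad D=R(td+t^2\tilde d)-\iota t^2R(d).
$$

The vector $\pi$ is $\omega$-balanced, so $\pi_1+\pi_2\le2\omega\|\pi\|_1/m\le\|\pi\|_1/2$. For $i\ge3$ we have $D_i=0$. Summing (3.4) over these indices, with $Y=\sum_{i\ge3}s_i$, yields

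$$
\|\pi\|_1\le2(Y'-Y)+C\varepsilon^2t=O(\varepsilon^2). \tag{3.5}
$$

Consequently $\|\tilde\rho\|\le\sqrt{\omega/m}\,\|\tilde\rho\|_1\le C\varepsilon^2t^{-2}m^{-1/2}$. Since $f_I(x+d)=O(\varepsilon^2)$, Lemma 2.2 gives

$$
\|\tilde d\|\le C\min\{\varepsilon,\ \varepsilon^2(1+t^{-2}m^{-1/2})\}.
$$

Use the first bound when $t\le\varepsilon\eta$ and the second otherwise. In both cases,

$$
t\|\tilde d\|\le C\varepsilon^2(t+\eta). \tag{3.6}
$$

In particular, by Lemma 2.2(iii),

$$
c\varepsilon t\le u'-u\le C\varepsilon t. \tag{3.7}
$$

**Step B.** *Short steps lose slack.* We have $R_1(v)=e^{-u}h(v_u)$ and $R_2(v)=v_1^2/2$. For $0\le\theta\le1$,

$$
\tfrac12\theta^2-\tfrac16\theta^3\le h(\theta)\le\tfrac12\theta^2-\tfrac18\theta^3.
$$

Put $\theta=d_u+t\tilde d_u$. For either value of $\iota$, estimate (3.6) gives

$$
e^uD_1\ge h(t\theta)-t^2h(d_u)\ge t^2\Big(\frac{\theta^2-d_u^2}{2}-\frac{t\theta^3}{6}+\frac{d_u^3}{8}\Big)\ge t^2\varepsilon^3\big(c-C(t+\eta)\big).
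$$

Also $d_1=h'(u)d_u-g_1^{\mathrm T}d=O(\varepsilon^2)$, so $D_2\ge-t^2d_1^2/2\ge-C\varepsilon^4t^2$. We can therefore fix a constant $\bar t\in(0,1)$ such that $D_1+D_2\ge c\varepsilon^3t^2$ whenever $t\le\bar t$. For $w=s_1+s_2$, it follows from (3.4) that

$$
w'\le(1+Ct)w+\frac{2\omega}{m}\|\pi\|_1-c\varepsilon^3t^2\qquad(t\le\bar t). \tag{3.8}
$$

**Step C.** *All steps are short.* By (3.7), $u^k$ increases from zero as long as it is at most $\varepsilon/5$. Let $N$ be the first index with $u^N>\varepsilon/5$. If there is no such index, the theorem follows from Lemma 3.1. Otherwise, (3.7), the bound $u^N\le3\varepsilon$, and the telescoping sum in (3.5) give

$$
c\le\sum_{k<N}t_k\le C,\qquad \sum_{k<N}\|\pi^k\|_1\le C\varepsilon^2. \tag{3.9}
$$

Let $k<N$, and suppose that $t_j\le\bar t$ for all $j<k$. By (3.8), (3.9) and $w^0\le2\varepsilon^3/m$,

$$
w^k\le e^{C\sum_{j<k}t_j}\Big(w^0+\frac{2\omega}{m}\sum_{j<k}\|\pi^j\|_1\Big)\le\frac{C\varepsilon^2}{m}. \tag{3.10}
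$$

Assume that $t=t_k>\bar t$. Feasibility of the next iterate, together with (3.4), (3.5) and (3.10), requires

$$
\max\{D_1,D_2\}\le C\varepsilon^2/m. \tag{3.11}
$$

If $\iota=0$, then $D_1=e^{-u}h(td_u)\ge c\varepsilon^2$, which contradicts (3.11).

If $\iota=1$, then $\tilde d=O(\varepsilon^2)$ by (3.6). Since $s_1$ and $\rho_1$ are both $O(\varepsilon^2/m)$, so is $g_1^{\mathrm T}d$. Hence

$$
d_1\ge-C\varepsilon^2/m,\qquad f_1(x+d)=R_1(d)+O(\varepsilon^2/m)\ge c\varepsilon^2.
$$

The last equation in (3.3) now gives

$$
\tilde d_1=h'(u)\tilde d_u+f_1(x+d)+\tilde\rho_1-s_1\tilde\lambda_1/z_1\ge c\varepsilon^2-O(\varepsilon^3).
$$

Therefore

$$
D_2=t^3\tilde d_1\big(d_1+\tfrac12t\tilde d_1\big)\ge c\varepsilon^4.
$$

This contradicts (3.11), because $\varepsilon^2m\ge C_0^2$. By induction, $t_k\le\bar t$ and (3.10) hold for every $k<N$.

**Step D.** *Counting the steps.* Summing (3.8), and using (3.9), (3.10) and $w^N>0$, we obtain $\sum_{k<N}t_k^2\le C/(\varepsilon m)$. The Cauchy–Schwarz inequality gives

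$$
N\ge\Big(\sum_{k<N}t_k\Big)^2\Big/\sum_{k<N}t_k^2\ge c\varepsilon m.
$$

By Lemma 3.1, no iterate before $x^N$ halves the gap or the distance. □

Combining this with Lemma 2.1 gives the result for the original method.

**Corollary 3.1.** *Fix the parameters of Algorithm LLJ and the constants $a,b$ in its assumption (A2)(iii). For each sufficiently small fixed $\varepsilon$, it needs $\Omega(m)$ iterations to halve the error on (3.1). For $\varepsilon=C_0m^{-1/2}$, it needs $\Omega(\sqrt m)$ iterations, although it starts within $O(m^{-1/2})$ of the solution.*

**Remark 3.1.** The theorem concerns every balanced run, so the choices in Algorithm 2.1 may be made with full knowledge of the problem. It also covers exact Hessians. At the iterates used in the proof, $H=\mathrm{diag}(\lambda_1e^{-u},\lambda_2,0,\dots,0)$ with $\lambda_1,\lambda_2\in[\frac12,2]$ satisfies

$$
v^{\mathrm T}Wv\ge\tfrac13v_u^2+\frac{z_{\min}}{4\varepsilon^2}\|A^{\mathrm T}v\|^2.
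$$

By (2.6), condition (2.1) then holds with $a=1/9$ and $b=2$. In contrast, full-step SQP with exact Hessians sets $y_3,\dots,y_m$ to zero in one step and treats the other three variables separately.

## 4. A square root lower bound for arbitrary barrier vectors

An unbalanced rule can direct its effort at the first two constraints of (3.1). To obstruct all rules, we hide which constraint will curve next. Revealing an instance piece by piece is a classical idea in oracle complexity [8].

**Definition 4.1.** A *blind descent method* submits trial points one at a time to an acceptance test. The test is arbitrary, except that it accepts only points of $\mathcal X$. At $x^0$ and at each accepted point, the method receives the values and all existing derivatives of $f_0,\dots,f_m$. At a rejected point it learns only that the point was rejected. It may use randomness, unlimited memory and unlimited computation.

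A *blind implementation* of Algorithm 2.1 makes its choices from the same information and, in addition, from the values $f_I(x^k+d^k)$ needed in (2.3). Its accepted points are its iterates.

For example, the backtracking search of Algorithm LLJ uses only the information allowed here.

Fix a convex $C^\infty$ function $\Theta$ with $\Theta(v)=0$ for $v\le0$ and $\Theta(v)=v-\frac12$ for $v\ge1$. For an integer $q\ge1$ and labels $\alpha_1,\dots,\alpha_q\in I$, put

$$
k_i(v)=q^{-2}\sum_{j:\ \alpha_j=i}\Theta(qv-j+1).
$$

These functions are nonnegative, nondecreasing and convex, and

$$
\sum_ik_i(v)\le v^+,\qquad \sum_ik_i'\le1,\qquad \sum_ik_i''\le\max\Theta''. \tag{4.1}
$$

Fix a smooth function $\Xi:R\to[0,1]$ equal to one for $v\le6$ and to zero for $v\ge7$. By (4.1), there is an absolute constant $B>0$ for which every function

$$
\hat k_i(v)=\Xi(v)k_i(v)+B\big((v-5)^+\big)^3
$$

is convex. It equals $k_i$ for $v\le5$, and it does not depend on the labels for $v\ge7$. With $\ell=\varepsilon^2$, consider

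$$
\begin{array}{ll}
\min& F(u)+\sum_{i=1}^my_i,\qquad F(u)=\tfrac12u^2-\varepsilon u+8\varepsilon\ell\,\Theta(u/\ell-3),\\[2pt]
\text{s.t.}& \ell^2\hat k_i(u/\ell)-y_i\le0,\quad i\in I,
\end{array}\tag{4.2}
$$

started at $u^0=0$, $y^0=(\ell^2/m)\mathbf 1$. In the next two lemmas, $\varepsilon$ need only be smaller than an absolute constant.

**Lemma 4.1.** *Problem (4.2) is $\varepsilon^{-2}$-regular. On $\mathcal X$,*

$$
-\ell\le u<4\ell,\qquad y\ge0,\qquad \|y\|_1\le5\varepsilon\ell. \tag{4.3}
$$

*A point of $\mathcal X$ with $u<\ell$ satisfies (2.5) and does not halve the gap.*

*Proof.* On $\mathcal X$, we have $0\le s\le y$ and $F(u)+\sum y_i\le\ell^2$. The convex function $F$ satisfies $F(0)=0$, $F(4\ell)=8\ell^2$ and $F(u)\ge-\varepsilon u$. This gives (4.3) and (R1).

For $u\le5\ell$, (4.1) shows that $\|A-A_0\|\le\ell$ and that the sum of the Hessians is $O(1/\varepsilon)$. This gives (R2). All multipliers equal one, and $f_0-f^*\ge\frac12(u-u^*)^2+\|s\|_1$. Estimate (3.2) holds as before, so (R3) follows.

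For $u<\ell$ in $\mathcal X$, we have $\|g_0+A\mathbf 1+\varepsilon\mathbf e\|\le2\ell$, so (2.5) holds. Evaluating at the point with $u=3\ell$ and $s=0$ gives $f^*\le-3\varepsilon\ell+8\ell^2$. Halving the gap thus requires $f_0\le-\frac32\varepsilon\ell+\frac92\ell^2\le-\varepsilon\ell$, and hence $u\ge\ell$. □

**Lemma 4.2.** *Let $1\le N\le Q$, and suppose that $K=\lfloor\varepsilon m/(160N^2)\rfloor\ge1$. Take $q=2NK$, and draw the labels independently and uniformly. The probability that a blind descent method accepts a point with $u\ge\ell$ within $Q$ trials, at most $N$ of which are accepted, is at most*

$$
(eQ/N)^N\,4^{-NK}.
$$

*Proof.* By conditioning on its random choices, we may assume that the method is deterministic. Fix a set $\Pi\subseteq\{1,\dots,Q\}$ with $|\Pi|\le N$. We bound the probability that the method succeeds and that $\Pi$ is the set of trials accepted up to its first success.

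For each $j\le q$, replay the method, treating exactly the trials in $\Pi$ as accepted. Stop just before answering the first trial in $\Pi$ with $u>(j-1)\ell/q$. At the earlier accepted trials, the terms labelled by $\alpha_j,\dots,\alpha_q$ vanish together with all their derivatives. Thus the existence and the position of the stopping point $(u,y)$ are determined by $\alpha_1,\dots,\alpha_{j-1}$.

Call $j$ *skipped* if this point exists, satisfies (4.3), and has $u\ge(j-1+K)\ell/q$. In that case put

$$
T_j=\{i:\ y_i\ge\ell^2K/(2q^2)\}.
$$

By (4.3), $|T_j|\le10q^2/(\varepsilon K)=40N^2K/\varepsilon\le m/4$.

Set $X_j=1$ if $j$ is not skipped. If it is skipped, set $X_j=4$ when $\alpha_j\in T_j$ and $X_j=0$ otherwise. Then $\mathbb E(X_j\mid\alpha_1,\dots,\alpha_{j-1})\le1$, so $\mathbb E\prod_jX_j\le1$.

Now suppose that the actual run succeeds with pattern $\Pi$. Every replay agrees with it and stops at an accepted point. If $j$ is skipped, feasibility of that point gives

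$$
y_{\alpha_j}\ge\ell^2q^{-2}\Theta(K)\ge\ell^2K/(2q^2),
$$

so $X_j=4$. If $j$ is not skipped, its stopping point satisfies $qu/\ell-K<j-1<qu/\ell$. Each accepted point accounts for at most $K$ such indices. Hence at least $q-NK=NK$ indices are skipped, and $\prod_jX_j\ge4^{NK}$.

By Markov's inequality, this event has probability at most $4^{-NK}$. There are at most $(eQ/N)^N$ choices of $\Pi$, and the lemma follows. □

**Theorem 4.1.** *Consider either*

(i) *a blind descent method; or*

(ii) *a blind implementation of Algorithm 2.1, with arbitrary rules for $J,z,H,\rho,\tilde\rho$ and the trial steps.*

*There are constants $\kappa_0$ and $c>0$, absolute in case (i) and depending only on $a,b,z_{\min},z_{\max}$ in case (ii), with the following property. Suppose that on every $\kappa_0$-regular problem with $m$ constraints, the method accepts a point that halves the gap, with probability at least $\frac12$, within $Q$ trials of which at most $N\le Q$ are accepted. Then*

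$$
N^2\log_2(2Q/N)\ge cm.
$$

*In particular, $Q\ge\sqrt{cm}$.*

*Proof.* (i) Fix a small $\varepsilon$, and put $\kappa_0=\varepsilon^{-2}$. Define $K$ as in Lemma 4.2. If $K\ge1$, Lemmas 4.1 and 4.2 give $\frac12\le(eQ/N)^N4^{-NK}$, and hence $4^K\le2eQ/N$. The last inequality also holds if $K=0$. Therefore

$$
\frac{\varepsilon m}{160N^2}<K+1\le\log_4(8eQ/N)\le3\log_2(2Q/N).
$$

The bound on $Q$ follows by taking $N=Q$.

(ii) Choose $\varepsilon$ small enough for Lemma 2.2 as well, and so small that its lower bound on $d_u$ exceeds $8\ell=8\varepsilon^2$. At every iterate with $u<\ell$, Lemmas 2.2 and 4.1 give $u+d_u\ge7\ell$. Thus $f_I(x+d)$ does not depend on the labels and can be computed without any query. Until it accepts a point with $u\ge\ell$, the implementation is therefore simulated by a blind descent method, and the argument for (i) applies. □

**Remark 4.1.** The restriction on information is essential for this family. For fixed $q$, the number $u^*$ does not depend on the labels, so the constraint values at the infeasible point $(u^*,0)$ reveal the solution. In case (ii), the correction is uninformative because the full step overshoots, which is why $\kappa_0$ depends on $b$. Theorem 3.1 uses neither overshooting nor any restriction on information.

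## 5. Matching upper bounds

In this section, $a\le1\le b$, $z_{\min}\le1\le z_{\max}$, the problem is $\kappa$-regular, and all constants depend only on $\kappa$. We take

$$
J=I,\qquad H=\mathrm{Id},\qquad z=\mathbf 1,\qquad \tilde d=0,\qquad \rho=\bar\lambda^-+\xi, \tag{5.1}
$$

where $\xi\ge0$ remains to be chosen. The first SLE provides the quantities

$$
\chi(x)=\|\bar d\|^2+\bar\lambda^{\mathrm T}S\bar\lambda+\|\bar\lambda^-\|^2,\qquad \chi_0=\chi(x^0).
$$

**Lemma 5.1.** *There are $C_1\ge1$ and $0<c_1\le1/(2C_1)$ with the following property. Let $x\in\mathcal X$ be strictly feasible with $f_0(x)-f^*\ge\Delta/2$. If $\|\xi\|_1\le c_1\chi_0$ and $0<t\le c_1$, then $g_0^{\mathrm T}d<0$ and*

$$
f_0(x+td)\le f_0(x)-c_1t\Delta, \tag{5.2}
$$

$$
s(x+td)\ge(1-C_1t)s+t\xi-R(td),\qquad R(td)\ge0,\qquad\|R(td)\|_1\le C_1\chi_0t^2. \tag{5.3}
$$

*Proof.* Put $p=g_0+A\lambda^*$. By (R3), $\|x-x^*\|\le\sqrt{\kappa\Delta}$, and then $p=O(\sqrt\Delta)$ by (R2). Since $x^*$ minimizes the Lagrangian, $s^{\mathrm T}\lambda^*\le f_0(x)-f^*\le\Delta$. In particular, $\|s\|_1\le\kappa\Delta$.

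Elimination in (2.2) gives

$$
(A^{\mathrm T}A+S)(\lambda-\lambda^*)=\rho-A^{\mathrm T}p-S\lambda^*,\qquad d=-p-A(\lambda-\lambda^*).
$$

Taking $\rho=0$ shows that $\bar d$ and $\bar\lambda-\lambda^*$ are $O(\sqrt\Delta)$. Hence $\bar\lambda^-=O(\sqrt\Delta)$, $\|\bar\lambda\|_\infty=O(1)$ and $\chi=O(\Delta)$. The same equations then give $d=O(\sqrt\Delta)$ and $\|\lambda\|_\infty=O(1)$ whenever $\|\xi\|_1\le\chi_0$.

By convexity, $A^{\mathrm T}(x^*-x)\le s$. Using $g_0=-\bar d-A\bar\lambda$ and the Cauchy–Schwarz inequality, we get

$$
\begin{aligned}
f_0(x)-f^*&\le\bar d^{\mathrm T}(x^*-x)+\bar\lambda^{\mathrm T}A^{\mathrm T}(x^*-x)\\
&\le\big(\|\bar d\|+\kappa\|\bar\lambda^-\|\big)\|x^*-x\|+\big(\|s\|_1\,\bar\lambda^{\mathrm T}S\bar\lambda\big)^{1/2}
\le3\kappa^{3/2}\sqrt{\Delta\chi}.
\end{aligned}
$$

Thus both $\chi(x)$ and $\chi_0$ lie between positive constant multiples of $\Delta$. By (2.4),

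$$
g_0^{\mathrm T}d=-\chi+\bar\lambda^{\mathrm T}\xi\le-\chi/2
$$

if $c_1$ is small.

For small $c_1$ we also have $t\|d\|\le1/\kappa$. The remainders $R_0(td),\dots,R_m(td)$ are then nonnegative, and their sum is at most $\kappa t^2\|d\|^2/2=O(t^2\Delta)$. Finally,

$$
s_i(x+td)=(1-t\lambda_i)s_i+t\rho_i-R_i(td).
$$

Choosing $C_1$ large and then $c_1$ small proves (5.2) and (5.3). □

The second rule below builds up a reserve of slack and refills it only where it has been spent. Moving constraint levels are also used in [3] to maintain strict feasibility.

**Theorem 5.1.** *Given $\kappa$, there are two deterministic blind implementations of Algorithm 2.1, each using first derivatives only and two SLEs and one trial point per iteration, such that on every $\kappa$-regular problem:*

(i) *the first is $1$-balanced and halves the gap in $O(m)$ iterations;*

(ii) *the second halves the gap in $O(\sqrt m)$ iterations.*

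*Proof.* Both implementations use (5.1).

(i) Take $\xi=(c_1\chi_0/m)\mathbf 1$ and $t=c_1/(2C_1m)$. The vector $\rho$ is constant whenever $\bar\lambda\ge0$, so the run is $1$-balanced. Until the gap is halved, (5.3) gives

$$
s_i(x+td)\ge t\chi_0(c_1/m-C_1t)>0,
$$

and (5.2) gives a decrease of at least $c_1^2\Delta/(2C_1m)$ per iteration.

(ii) For a small constant $\gamma>0$, put $t_k=\gamma k/m$ and $\sigma_k=2C_1\chi_0t_k^2$. In the step from $x^{k-1}$ to $x^k$, use $t=t_k$ and

$$
\xi_i=\frac{(\sigma_k-s_i)^+}{t_k}+C_1\sigma_k.
$$

We show by induction that, until the gap is halved, Lemma 5.1 applies, the iterates are strictly feasible, and

$$
\|(\sigma_k\mathbf 1-s(x^k))^+\|_1\le C_1\chi_0t_k^2. \tag{5.4}
$$

Inequality (5.4) holds for $k=0$.

Suppose that the assertions hold through $k-1$ and that $x^{k-1}$ does not halve the gap. By (5.2), $c_1\sum_{j<k}t_j\le\frac12$, that is,

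$$
\gamma k(k-1)\le m/c_1. \tag{5.5}
$$

Since $k^2\le1+2k(k-1)$, it follows that $t_k^2\le mt_k^2\le\gamma^2+2\gamma/c_1$. By (5.4) for $k-1$,

$$
\|\xi\|_1\le\frac{m(\sigma_k-\sigma_{k-1})+C_1\chi_0t_{k-1}^2}{t_k}+C_1m\sigma_k
\le\chi_0\big(4C_1\gamma+C_1t_k+2C_1^2mt_k^2\big).
$$

A sufficiently small $\gamma$, depending only on $\kappa$, therefore ensures $t_k\le c_1$ and $\|\xi\|_1\le c_1\chi_0$. So Lemma 5.1 applies. Moreover,

$$
(1-C_1t_k)s_i+t_k\xi_i\ge(1-C_1t_k)\max\{s_i,\sigma_k\}+C_1t_k\sigma_k\ge\sigma_k.
$$

Now (5.3) gives (5.4) and $s_i(x^k)\ge\sigma_k/2>0$. This completes the induction, and (5.5) bounds the number of iterations by $O(\sqrt m)$. □

## 6. Concluding remarks

For Algorithm 2.1 with fixed parameters $a\le1\le b$ and $z_{\min}\le1\le z_{\max}$, we have determined the worst-case cost of halving the gap on $\kappa$-regular problems. The best balanced rule needs $\Theta(m)$ iterations for each fixed $\kappa\ge3$. The best blind implementation needs $\Theta(\sqrt m)$ trial points for each fixed $\kappa\ge\kappa_0$. In particular, no choice of the exponents or line search constants in Algorithm LLJ gives it a region of fast convergence whose size is independent of $m$.

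The methods of Section 5 serve to show that the exponents are sharp. They require $\kappa$, and we do not claim that they converge superlinearly. Nor do we claim that the mechanism of Section 3 accounts for the particular counts in Table 1 of [7]. Our lower bounds do not cover methods that accept points outside the initial level set, or that compute new corrections from constraint values at rejected points of the arc search.
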